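# A limit law for Morozov's principle in data assimilation with random noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Morozov's principle for the mixed formulation of the data assimilation problem for the Laplace equation. The noise is random, with fixed variance and small correlation length $h$, and the prescribed residual is its root mean square amplitude. Since the underlying operator does not have a dense range, the principle may have no solution. In two dimensions we prove that three regimes coexist as $h\to0$. With probability $1/2$ the Morozov solution converges. With an explicit probability $p>0$, determined by the shape of the observation domain and the noise model, it does not exist. In the remaining cases it blows up exponentially in $1/h$, and we identify the limit law of the regularization parameter and the spatial profile of the blow-up. For isotropic Gaussian noise, $p$ is a function of the isoperimetric ratio and is largest for the disk. We also compute the limiting probabilities in every higher dimension, and show that for the heat equation only the convergent regime survives.

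# 1 Introduction

A harmonic function $u$ in a domain $\Omega\subset\mathbb R^d$ is determined by its restriction to an open subset $\omega$, but its recovery from noisy values on $\omega$ is severely ill-posed. In [4], Bourgeois and Dardé regularize this data assimilation problem by a mixed formulation, which originates in [3] and amounts to the Tikhonov regularization of an injective operator $A$ [5]. The parameter $\varepsilon$ is selected by Morozov's principle, which requires the residual to equal a prescribed amplitude $\delta$. They observe that the range of $A$ is not dense, so that the component $g_\perp$ of the data orthogonal to the range has to satisfy $\|g_\perp\|<\delta$. If $\delta$ is exactly the norm of the noise, only a noise entirely orthogonal to the range violates this condition. It is therefore regarded as harmless in [4, Remarks 2.2 and 4.3], where the experiments use a pointwise random noise normalized to have norm $\delta$.

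With real measurements one may know the variance of the sensors, but not the norm of a realization of the noise. The natural value of $\delta$ is then the root mean square amplitude. How often does the condition fail in that case, how does this depend on the shape of $\omega$, and what does the Morozov solution look like when it exists? To our knowledge these questions have not been considered.

A rough count shows why the plane is special. A noise with correlation length $h$ carries about $h^{-d}$ independent values, so its squared norm fluctuates at the scale $h^{d/2}$. Harmonic functions can follow this noise only in a layer of width $h$ along $\partial\omega$, so the margin in the condition is of order $h$. The two scales agree when $d=2$.

The discrepancy principle under random noise has a long history, see for instance [13]. For $n$ independent observations, Lucka et al. [12] prove that the normalized squared residual stays within $O(n^{-1/2})$ of its mean, and they explore the distribution of the parameter by simulation. Blanchard, Hoffmann and Reiß [2] show that residual-based stopping rules cannot adapt when the relevant number of modes is $o(\sqrt n)$. It is noted in [7] that, when few parameters are fitted, the sample variance essentially decides whether the residual reaches its target. Modified principles are proposed in [9] and, for a parabolic data assimilation problem, in [14]. Deterministic error estimates for mixed formulations can be found in [6]. In view of these works, a probability $1/2$ of convergence is not a surprise. They do not, however, describe the other half of the realizations. In the plane $n^{-1/2}$ is of order $h$, and all the phenomena below take place inside the error term of [12].

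Our first objective is to compute the discrepancy curve at that scale. For $d=2$ and $\varepsilon=e^{-2t/h}$, the Tikhonov solution absorbs an amount $\sigma^2hF(t)$ of the energy of a noise of variance $\sigma^2$, where $F$ is an explicit boundary integral involving the potential of the condenser $(\omega,\Omega)$ (Theorem 3.1). Our second objective is to deduce the behaviour of the Morozov solution (Theorems 4.1 and 4.2). For example, for Gaussian pixel noise on a disk, the limiting probability that it does not exist is about $6.5\%$, whatever the radius, the variance, the domain $\Omega$ and the exact solution $u\neq0$. Our third objective is to treat the other two situations of [4] in which the range is not dense, namely higher dimensions and the heat equation (Theorems 5.1 and 5.2).

The proofs borrow from the theory of reproducing kernels. The combination of growth estimates, normal families and the Paley–Wiener theorem is due to Lubinsky [10]. Boundary scaling limits of Bergman kernels appear in [11, 1], and the correction of local peak functions by Hörmander's estimate is a classical device. The role of condensers in the approximation of analytic functions is also classical [15]. All our statements concern the continuous formulation: $h$ is a property of the noise, not a mesh size.

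Section 2 describes the setting. Section 3 contains the boundary layer analysis in the plane, which is applied to Morozov's principle in section 4. Section 5 deals with higher dimensions and the heat equation. An equidistribution lemma is proved in the appendix.

# 2 Morozov's principle with random noise

## 2.1 The mixed formulation and the Morozov solution

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and $\omega\Subset\Omega$ a non-empty open set of class $C^2$, not necessarily connected. We write $(\cdot,\cdot)_\omega$ and $\|\cdot\|_\omega$ for the scalar product and norm of $L^2(\omega)$. Let $V=H^1(\Omega)$ and $H=H_0^1(\Omega)\times L^2(\omega)$, where $H_0^1(\Omega)$ carries the Dirichlet norm. The letters $c,C$ denote positive constants independent of the small parameter $h$.

Each $v\in V$ has a unique decomposition $v=w+\lambda$ with $w$ harmonic and $\lambda\in H_0^1(\Omega)$, and we keep this notation throughout. The operator of [4, section 4.1] is $Av=(\lambda,v|_\omega)$. It is bounded and injective, and
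$$\|\lambda\|_V+\|w\|_\omega\le C\|Av\|_H,\qquad \|w\|_V\le C\|v\|_V. \tag{1}$$

We fix a harmonic function $u\in V\setminus\{0\}$. Given a noise $r_h\in L^2(\omega)$, the data are $g^h=Au+e_h$ with $e_h=(0,r_h)$, and $g^h_\perp$ is the projection of $g^h$ on $(\operatorname{Range}A)^\perp$. The Tikhonov solution $u_\varepsilon$ minimizes $\|Av-g^h\|_H^2+\varepsilon\|v\|_V^2$. We use the following facts from [4, Theorems 2.1, 2.3 and 2.5]. If
$$\|g_\perp^h\|_H<\delta<\|g^h\|_H, \tag{2}$$
then the residual $\|Au_\varepsilon-g^h\|_H$ increases strictly with $\varepsilon$ and equals $\delta$ for a unique $\varepsilon(\delta)>0$. Moreover $u^\delta=u_{\varepsilon(\delta)}$ is the element of least norm of $\{v:\|Av-g^h\|_H\le\delta\}$. This set is empty if $\delta<\|g^h_\perp\|_H$. We say that the Morozov solution exists when (2) holds, and every event involving $u^\delta$ or $\varepsilon(\delta)$ is understood to include (2).

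For $v\in V$ we have
$$\|A(u+v)-g^h\|_H^2=\|r_h\|_\omega^2-J_h(v),\qquad J_h(v)=2(r_h,v)_\omega-\|Av\|_H^2. \tag{3}$$
To a continuous quadratic form $N$ on $V$ with $N(v)\ge\|Av\|_H^2$ we associate the dual quadratic form
$$Q_N(f)=\sup_{v\in V}\big(2(f,v)_\omega-N(v)\big)=\sup_{N(v)\le1}(f,v)_\omega^2,\qquad f\in L^2(\omega).$$
It is denoted $Q_\varepsilon$ when $N(v)=\|Av\|_H^2+\varepsilon\|v\|_V^2$, $\varepsilon\ge0$. Thus $0\le Q_N\le Q_0\le\|\cdot\|_\omega^2$. With $R_\varepsilon=\varepsilon(AA^*+\varepsilon)^{-1}$, we have
$$\|r_h\|_\omega^2-Q_\varepsilon(r_h)=(R_\varepsilon e_h,e_h)_H,\qquad \|r_h\|_\omega^2-Q_0(r_h)=\|g_\perp^h\|_H^2. \tag{4}$$

## 2.2 Two models of noise

We fix $\sigma>0$ and take for $r_h$ the restriction to $\omega$ of one of the following fields.

**(N1) Pixel noise.** Here $r_h(x)=\sigma\sum_{j\in\mathbb Z^d}X_j\varphi(x/h-j)$, where $\varphi=1_{[0,1)^d}$ and the $X_j$ are i.i.d., centred, of variance $1$, with $\alpha^2:=\mathbb EX_0^4-1\in(0,\infty)$. We let $m$ be the counting measure of $\mathbb Z^d$.

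**(N2) Isotropic Gaussian noise.** Here $r_h(x)=\sigma\int\varphi(x/h-y)\,d\mathcal W(y)$, where $\mathcal W$ is a white noise and $\varphi\ge0$ is radial, bounded and compactly supported, with $\|\varphi\|_{L^2}=1$. We set $\alpha^2=2\|\varphi*\varphi\|_{L^2}^2$ and let $m$ be the Lebesgue measure.

In both cases we take $\alpha>0$, and $\mathbb E\|r_h\|_\omega^2=\delta_0^2$, where
$$\delta_0=\sigma|\omega|^{1/2}.$$
We choose $R$ with $\operatorname{supp}\varphi\subset B(0,R)$, and set
$$\psi_{h,y}=h^{-d/2}\varphi(\cdot/h-y)|_\omega,\qquad \|f\|_*=\sup_{\|v\|_V\le1}(f,v)_\omega,\qquad \hat\varphi(\xi)=\int\varphi(x)e^{-ix\cdot\xi}dx.$$
We denote by $Z$ a standard normal variable and by $\Phi$ its distribution function. The abbreviation w.h.p. means "on an event whose probability tends to $1$ as $h\to0$".

**Lemma 2.1.** *As $h\to0$, we have $\mathbb E\|r_h\|_*^2\to0$ and*
$$\frac{\|r_h\|_\omega^2-\delta_0^2}{\sigma^2h^{d/2}}\longrightarrow\alpha|\omega|^{1/2}Z\quad\text{in law}. \tag{5}$$
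*Every quadratic form $Q$ with $0\le Q\le\|\cdot\|_\omega^2$ satisfies*
$$\mathbb EQ(r_h)=\sigma^2h^d\int Q(\psi_{h,y})\,dm(y)\le Ch^d\operatorname{rank}Q,\qquad \operatorname{Var}Q(r_h)\le Ch^d\,\mathbb EQ(r_h). \tag{6}$$

*Proof.* In both models $r_h=\sum_j\sqrt{\mu_j}X_jf_j$, with $(f_j)$ orthonormal, $(X_j)$ i.i.d. and $\mu_j\le Ch^d$. For (N1), $\mu_j/\sigma^2$ is the measure of the intersection of $\omega$ with a cell, and $\sum\mu_j^2\sim\sigma^4h^d|\omega|$. For (N2), this is the Karhunen–Loève expansion, the $X_j$ are standard normal, and
$$\sum_j\mu_j^2=\sigma^4\iint_{\omega\times\omega}(\varphi*\varphi)^2\Big(\frac{x-x'}h\Big)dx\,dx'\sim\sigma^4h^d|\omega|\,\|\varphi*\varphi\|_{L^2}^2.$$
Since $\max\mu_j^2/\sum\mu_j^2\to0$, Lindeberg's theorem applied to $\sum\mu_j(X_j^2-1)$ gives (5).

The formula for the mean follows from the definition of $r_h$. Next, $Q(r_h)=\sum M_{ij}X_iX_j$ for a non-negative matrix $M$ of norm at most $Ch^d$ and rank at most $\operatorname{rank}Q$. The mean is $\operatorname{tr}M$ and the variance is at most $C\operatorname{tr}M^2$, which proves (6).

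Finally, the restriction $V\to L^2(\omega)$ is compact. For each $\eta>0$ there is thus a finite rank orthogonal projector $\Pi$ such that $\|f\|_*\le\|\Pi f\|_\omega+\eta\|f\|_\omega$, and (6) yields $\mathbb E\|r_h\|_*^2\to0$. □

The next lemma is a variant of the usual convergence proof for Morozov's principle.

**Lemma 2.2.** *For every $\eta>0$ there exists $\theta>0$ with the following property. Assume that $\|r_h\|_*\le\theta$, that $\|g_\perp^h\|_H^2<\delta^2\le\|r_h\|_\omega^2+\theta$, and that some $v\in V$ satisfies $\|v\|_V\le\theta$ and $J_h(v)\ge\|r_h\|_\omega^2-\delta^2$. Then $u^\delta$ exists and $\|u^\delta-u\|_V\le\eta$.*

*Proof.* We have
$$\|g^h\|_H^2\ge\|r_h\|_\omega^2+\|u\|_\omega^2-2\|r_h\|_*\|u\|_V, \tag{7}$$
and $\|u\|_\omega>0$, so (2) holds for small $\theta$. By (3) and minimality, $\|u^\delta\|_V\le\|u+v\|_V\le\|u\|_V+\theta$. By (3) again,
$$\|A(u^\delta-u)\|_H^2=2(r_h,u^\delta-u)_\omega+\delta^2-\|r_h\|_\omega^2\le C\theta.$$
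It remains to note that if $\limsup\|v_n\|_V\le\|u\|_V$ and $Av_n\to Au$, then $v_n\rightharpoonup u$ by injectivity, and hence $v_n\to u$. □

# 3 A boundary layer analysis in the plane

## 3.1 The condenser potential and the half-plane model

Let $U\in C(\overline\Omega)$ be harmonic in $\Omega\setminus\overline\omega$, equal to $0$ on $\overline\omega$ and to $1$ on $\partial\Omega$. The set $K=\{U=0\}$ is the union of $\overline\omega$ and of its holes, that is, the components of $\Omega\setminus\overline\omega$ which are relatively compact in $\Omega$. Its boundary $\Gamma$ is a union of components of $\partial\omega$, with outward normal $\nu$. The function $U$ is subharmonic in $\Omega$ and of class $C^1$ up to $\Gamma$ from outside. By Hopf's lemma,
$$\kappa:=\partial_\nu U>0\quad\text{on }\Gamma.$$

Until the end of section 4 we take $d=2$. We denote by $dl$ the arc length and by $\tau$ the unit tangent such that $(\tau,\nu)$ is positively oriented. In model (N1) we assume that
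$$\{x\in\Gamma:\ \tau(x)\cdot n=0\text{ for some }n\in\mathbb Z^2\setminus\{0\}\}\quad\text{has zero length}. \tag{8}$$
This holds if $\Gamma$ is analytic. For any $\Gamma$, it holds for all but countably many orientations of the grid.

For $x\in\Gamma$, let $(y_1,y_2)$ be the coordinates in the frame $(\tau(x),\nu(x))$ and let $\mathbb H_x=\{y_2<0\}$. The square integrable harmonic functions on $\mathbb H_x$ are those of the form
$$W(y)=\frac1{2\pi}\int a(\xi_1)e^{i\xi_1y_1+|\xi_1|y_2}d\xi_1,\qquad \|W\|^2_{L^2(\mathbb H_x)}=\frac1{4\pi}\int\frac{|a(\xi_1)|^2}{|\xi_1|}d\xi_1<\infty. \tag{9}$$
For $b\in[0,\infty]$, let $\mathcal B_x(b)$ be the space of such real functions with $a$ supported in $[-b,b]$. Let $q(x,s,b)$ be the squared norm of the projection of $\varphi(\cdot-s\nu(x))$ on $\mathcal B_x(b)$. If $\tilde\varphi$ is the Fourier transform of $\varphi$ with respect to $y_1$, then
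$$q(x,s,b)=\frac1\pi\int_{-b}^b|\xi_1|\,\Big|\int_{-\infty}^0\tilde\varphi(\xi_1,y_2-s)e^{|\xi_1|y_2}dy_2\Big|^2d\xi_1.$$
The function $q$ is continuous on $\Gamma\times\mathbb R\times[0,\infty]$, because rigid motions act continuously on $L^2$. Plancherel's formula in $s$ gives
$$\gamma(x,b):=\int_{\mathbb R}q(x,s,b)\,ds=\frac1{2\pi^2}\int_{|\xi\cdot\tau(x)|<b}|\hat\varphi(\xi)|^2\,\frac{|\xi\cdot\tau(x)|}{|\xi|^2}\,d\xi. \tag{10}$$
We define
$$F(t)=\int_\Gamma\gamma\big(x,t\kappa(x)\big)\,dl(x),\qquad F_\infty=F(\infty). \tag{11}$$
Since $\hat\varphi\in L^2\cap L^\infty$ is analytic and not identically zero, $\gamma$ is bounded, and it is continuous and strictly increasing in $b$. Hence $F$ is an increasing homeomorphism from $[0,\infty]$ onto $[0,F_\infty]$.

## 3.2 An upper bound

Let $K_\ell=\{x\in K:\operatorname{dist}(x,\Gamma)\ge\ell\}$. For small $\ell$, the open disks of radius $\ell$ centred on $\partial K_\ell$ lie in $\omega$. Interior estimates and the maximum principle therefore give, for $w$ harmonic in $\Omega$,
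$$\ell|w|+\ell^2|\nabla w|\le C\|w\|_\omega\quad\text{on }K_\ell. \tag{12}$$
After increasing $C$, this holds for all $\ell>0$. We set
$$N_{h,t}(v)=\|Av\|_H^2+e^{-2t/h}\|v\|_V^2.$$
We call *weight* a continuous function $\Psi\ge0$ defined near $\Gamma$, which vanishes on $K$ and is $C^1$ up to $\Gamma$ from outside. A family of forms $N_h\ge\|A\cdot\|_H^2$ is *controlled by* $\Psi$ if $N_h(v)\le1$ implies $h^2|\nabla w|\le Ce^{\Psi/h}$ in a fixed neighbourhood of $\Gamma$.

**Lemma 3.1.** *(a) Let $0<t<\infty$ and $0<\theta<1$. If $N_{h,t}(v)\le1$, then $h^2|\nabla w|\le Ce^{tU/(\theta h)}$ on $\{U\le\theta\}$.*

*(b) Let $D\subset\Omega$ be open and $0<t_*<t_0\sup_DU$. There exists a weight $G\le t_0U$, with $\partial_\nu G\not\equiv0$, such that for all $t\ge t_0$ and all $\theta<1$ close to $1$, the forms $N_{h,t}(v)+e^{-2t_*/h}\|v\|^2_{L^2(D)}$ are controlled by $tU/\theta-G$.*

*Proof.* (a) The function $\Lambda=h\log(h^2|\nabla w|)$ is subharmonic, since $\partial_zw$ is holomorphic. By (1) and interior estimates, $\Lambda\le t+Ch$ on the compact set $\{U\le\theta\}$. By (12), $\Lambda\le Ch$ on $K_h$.

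Each $x\in\Gamma$ lies on the boundary of a disk $B(x',\rho)\subset\omega$, with $\rho$ independent of $x$ and so small that $\overline B(x',2\rho)\subset\{U<\theta\}$. As $\overline B(x',\rho-h)\subset K_h$, the three circles theorem with radii $\rho-h$, $\rho$, $2\rho$ gives $\Lambda(x)\le Ch$. The maximum principle, in $K$ and in $\{0<U<\theta\}$, yields $\Lambda\le tU/\theta+Ch$.

(b) Choose a closed disk $D_0\subset D$ and $c_0>0$ such that $t_0U\ge t_*+c_0$ on $D_0$. Let $\theta_0\in(\max_{D_0}U,1)$ be a regular value of $U$. Let $G$ be harmonic in $\mathcal O=\{0<U<\theta_0\}\setminus D_0$, equal to $c_0$ on $D_0$ and to $0$ on $K\cup\{U=\theta_0\}$. Then $0\le G\le t_0U$. The component of $\{0<U<\theta_0\}$ containing $D_0$ has boundary points on $\Gamma$, since otherwise $U$ would equal $\theta_0$ there. At such points $\partial_\nu G>0$ by Hopf's lemma.

If $N_{h,t}(v)\le1$ and $\|v\|_{L^2(D)}\le e^{t_*/h}$, interior estimates give $\Lambda\le t_*+Ch$ on $D_0$. Together with (a), for $\theta>\theta_0$, this shows that $\Lambda\le tU/\theta-G+Ch$ on $K\cup\partial\mathcal O$, and therefore in $\mathcal O$. □

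In the next two lemmas, $h\to0$ along a sequence, $x_h\to x_0$ in $\Gamma$ and $s_h\to s$ in $\mathbb R$. We write $\psi_h=\psi_{h,y}$ for $y=x_h/h+s_h\nu(x_h)$, as well as $\mathbb H=\mathbb H_{x_0}$ and $\varphi_s=\varphi(\cdot-s\nu(x_0))$.

**Lemma 3.2.** *We have $\limsup Q_0(\psi_h)\le q(x_0,s,\infty)$. If $(N_h)$ is controlled by $\Psi$, then*
$$\limsup Q_{N_h}(\psi_h)\le q\big(x_0,s,\partial_\nu\Psi(x_0)\big).$$

*Proof.* Let $v_h=w_h+\lambda_h$ satisfy $\|Av_h\|_H\le1$. Set $\tilde v_h(y)=hv_h(x_h+hy)$, and define $\tilde w_h$, $\tilde\lambda_h$ likewise. By (1) and Sobolev's inequality, $\|\tilde\lambda_h\|_{L^8}\le Ch^{3/4}$. The sets $\omega_h=(\omega-x_h)/h$ converge locally to $\mathbb H$, and $\|1_{\omega_h}\tilde v_h\|_{L^2(\mathbb R^2)}\le1$. Along a subsequence, $1_{\omega_h}\tilde v_h$ therefore converges weakly to $1_{\mathbb H}W$, where $W$ is harmonic in $\mathbb H$ and has norm at most $1$. Moreover $\tilde w_h\to W$ locally uniformly in $\mathbb H$, and
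$$(\psi_h,v_h)_\omega\to\int_{\mathbb H}\varphi_sW.$$
Taking almost extremal $v_h$ proves the first claim.

Assume now that $N_h(v_h)\le1$, and let $b=\partial_\nu\Psi(x_0)$. Then $|\nabla\tilde w_h(y)|\le C\exp(\Psi(x_h+hy)/h)$, and the exponent converges locally uniformly to $b\max(y_2,0)$. By Montel's theorem, $\partial_zW$ extends to an entire function bounded by $Ce^{b|y|}$. By (9), it is square integrable on the line $y_2=-1$. The Paley–Wiener theorem shows that its Fourier transform on this line is supported in $[-b,b]$. The same is then true of $\partial_1W=2\operatorname{Re}\partial_zW$, whose Fourier transform is $i\xi_1a(\xi_1)e^{-|\xi_1|}$. Thus $W\in\mathcal B_{x_0}(b)$, which proves the second claim. □

## 3.3 A lower bound

We use the following case of Hörmander's theorem [8, Theorem 4.4.2]. If $\Omega'\subset\mathbb C$ is a bounded open set, $\Psi$ is subharmonic in $\Omega'$ and $fe^{-\Psi}\in L^2(\Omega')$, then the equation $\bar\partial\zeta=f$ has a solution with
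$$\|\zeta e^{-\Psi}\|_{L^2(\Omega')}\le C(\Omega')\,\|fe^{-\Psi}\|_{L^2(\Omega')}. \tag{13}$$

**Lemma 3.3.** *For $0<t<\infty$, we have $\liminf Q_{N_{h,t}}(\psi_h)\ge q(x_0,s,t\kappa(x_0))$.*

*Proof.* Let $b=t\kappa(x_0)$. The functions
$$W=\operatorname{Re}E,\qquad E(z)=\int a(\xi_1)e^{-i\xi_1z}d\xi_1,\qquad a\in C_c^\infty((0,b);\mathbb C),$$
with $z=y_1+iy_2$, are dense in $\mathcal B_{x_0}(b)$. It suffices to construct, for each of them, harmonic functions $v_h\in V$ such that
$$(\psi_h,v_h)_\omega\to\int_{\mathbb H}\varphi_sW,\qquad \limsup\|v_h\|_\omega\le\|W\|_{L^2(\mathbb H)},\qquad e^{-t/h}\|v_h\|_V\to0. \tag{14}$$
Choose $\beta>0$ with $\operatorname{supp}a\subset[2\beta,b-2\beta]$, and then $t'<t$ and $\theta<1$ with $t'\theta\kappa(x_0)>b-\beta$.

We first enlarge $\Omega$. Let $\Omega_j$ be smooth open sets with $\overline\Omega\subset\Omega_j\subset\{\operatorname{dist}(\cdot,\Omega)<1/j\}$, and let $U_j$ be the potential of $(\omega,\Omega_j)$. By the Dirichlet principle, the functions $1-U_j$, extended by zero, are bounded in $H^1(\mathbb R^2)$. Any weak limit vanishes almost everywhere outside the Lipschitz domain $\Omega$, hence belongs to $H_0^1(\Omega)$, and so equals $1-U$. Thus $U_j\to U$ uniformly on $\{U=1/2\}$. For large $j$, the maximum principle gives $U_j\ge\theta U$ on $\{U\le1/2\}$. We fix such a $j$ and put $\Omega'=\Omega_j$, $\Psi=t'U_j$. This function is subharmonic in $\Omega'$, vanishes on $\omega$, and satisfies $0\le\Psi\le t'$.

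Let $z=z_1+iz_2$ be the coordinate centred at $x_h$ with axes $\tau(x_h),\nu(x_h)$. In a small disk $|z|<\rho$, independent of $h$, we have $\omega=\{n<0\}$, where $n=z_2-k(z_1)$ and $|k(z_1)|\le Lz_1^2$. For $\rho$ and $h$ small, $\Psi\ge(b-\beta)\max(n,0)$ in this disk. Consequently
$$\xi_1n\le\Psi-\beta|n|\quad\text{for }\xi_1\in\operatorname{supp}a.$$
Let $p(z)=z-i(L+2)z^2$. Then $\operatorname{Im}p\le n-2z_1^2+(L+2)z_2^2$, and $z_2^2\le2n^2+2L^2z_1^4$. After decreasing $\rho$, the map $p$ is injective on the disk, $|p'|\ge1/2$, and
$$\operatorname{Im}p\le n+\frac{\beta}{2b}|n|-z_1^2.$$
In particular $\operatorname{Im}p<0$ on $\omega\cap\{|z|<\rho\}$, and
$$\xi_1\operatorname{Im}p\le\Psi-\frac\beta2|n|-2\beta z_1^2\quad\text{for }\xi_1\in\operatorname{supp}a.$$
The holomorphic function $E_h=h^{-1}E(p/h)$ thus satisfies $|E_h|\le Ch^{-1}e^{\Psi/h}$ in the disk, and $|E_h|\le Ch^{-1}e^{(\Psi-c)/h}$ for $\rho/2\le|z|<\rho$.

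Let $0\le\chi\le1$ be a smooth cut-off function supported in the disk and equal to $1$ for $|z|\le\rho/2$. By (13) with the function $\Psi/h$, there is a solution of $\bar\partial\zeta_h=E_h\bar\partial\chi$ such that
$$\|\zeta_he^{-\Psi/h}\|_{L^2(\Omega')}\le Ch^{-1}e^{-c/h}.$$
The function $v_h=\operatorname{Re}(\chi E_h-\zeta_h)$ is harmonic in $\Omega'$, and
$$\|v_h\|_V\le C\|v_h\|_{L^2(\Omega')}\le Ch^{-1}e^{t'/h}.$$
This is the third property in (14). Next, $\|\zeta_h\|_\omega\to0$. The first property follows, since $p(hy)/h\to y$ locally uniformly. For the second one, the change of variables $y=p(z)/h$ gives
$$\|\operatorname{Re}(\chi E_h)\|_\omega^2\le\int_{\mathbb H\cap h^{-1}p(\{|z|<\rho\})}\frac{W(y)^2}{|p'(p^{-1}(hy))|^2}\,dy,$$
and the right-hand side tends to $\|W\|_{L^2(\mathbb H)}^2$ by dominated convergence. □

## 3.4 The limit of the discrepancy curve

**Proposition 3.1.** *For $t\in(0,\infty]$ and $\varepsilon=e^{-2t/h}$, we have $Q_\varepsilon(r_h)/(\sigma^2h)\to F(t)$ in probability. If $(N_h)$ is controlled by $\Psi$ and $Y_1>\int_\Gamma\gamma(x,\partial_\nu\Psi(x))\,dl$, then $Q_{N_h}(r_h)\le\sigma^2hY_1$ w.h.p.*

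*Proof.* Let $Q$ be one of these forms. By (6) and Chebyshev's inequality, it suffices to prove the corresponding statements for
$$\frac{\mathbb EQ(r_h)}{\sigma^2h}=h\int Q(\psi_{h,y})\,dm(y). \tag{15}$$
Suppose that $\ell=\operatorname{dist}(hy,\Gamma)\ge Lh$, with $L$ large. The disk $B(hy,Rh)$ is then either disjoint from $K$ or contained in $K_{\ell/2}$. In the first case $\psi_{h,y}=0$. In the second case, if $\|Av\|_H\le1$, then (1) and (12) give
$$|(\psi_{h,y},w)_\omega|\le Ch/\ell,\qquad |(\psi_{h,y},\lambda)_\omega|\le\|\psi_{h,y}\|_{L^{8/7}}\|\lambda\|_{L^8}\le Ch^{3/4}.$$
Hence $Q(\psi_{h,y})\le C(h^2/\ell^2+h^{3/2})$, and the total contribution of these $y$ to (15) is at most
$$Ch\int_{K_{Lh/2}}\frac{dx}{\operatorname{dist}(x,\Gamma)^2}+Ch^{1/2}\le\frac CL+Ch^{1/2}.$$

The other points are of the form $hy=x+hs\nu(x)$ with $x\in\Gamma$ and $|s|<L$. Since $q$ is continuous, Lemmas 3.2 and 3.3 hold uniformly for $x\in\Gamma$ and bounded $s$. We insert a continuous cut-off in $s$, apply Lemma A.1 of the appendix, and let $L\to\infty$. In view of (10), the upper limit of (15) is at most $\int_\Gamma\gamma(x,\partial_\nu\Psi)\,dl$ for a family controlled by $\Psi$, and at most $F_\infty$ for $Q_0$. For $N_{h,t}$ with $t<\infty$, the lower limit is at least $F(t)$.

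By Lemma 3.1(a), $(N_{h,t})$ is controlled by $tU/\theta$ for every $\theta<1$. Letting $\theta\to1$ settles the case $t<\infty$. The lower bound for $t=\infty$ follows from $Q_0\ge Q_\varepsilon$. □

**Theorem 3.1.** *Let $0<t<\infty$ and $\varepsilon=e^{-2t/h}$. Then, in probability,*
$$F_h(t):=\frac{\|r_h\|_\omega^2-\|Au_\varepsilon-g^h\|_H^2}{\sigma^2h}\to F(t),\qquad \frac{\|r_h\|_\omega^2-\|g_\perp^h\|_H^2}{\sigma^2h}\to F_\infty.$$

*Proof.* The second limit follows from (4) and Proposition 3.1. For the first one, we have $Au_\varepsilon-g^h=-R_\varepsilon Au-R_\varepsilon e_h$, where $\|R_\varepsilon Au\|_H\le\sqrt\varepsilon\|u\|_V$ is exponentially small. For $0<\theta<1$,
$$R_{\theta^2\varepsilon}-2\theta\le R_\varepsilon^2\le R_\varepsilon.$$
Indeed, $R_{\theta^2\varepsilon}\le\theta$ on the part of the spectrum of $AA^*$ above $\theta\varepsilon$, and $R_\varepsilon^2\ge1-2\theta$ on the rest. By (4),
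$$Q_\varepsilon(r_h)\le\|r_h\|_\omega^2-\|R_\varepsilon e_h\|_H^2\le Q_{\theta^2\varepsilon}(r_h)+2\theta\|r_h\|_\omega^2.$$
Take $\theta=e^{-a/h}$ with $a>0$. After division by $\sigma^2h$, the two outer terms converge in probability to $F(t)$ and $F(t+a)$. We conclude by letting $a\to0$. □

**Remark 3.1.** *Formula (11) has a simple reading. Near a point $x\in\Gamma$, the Tikhonov solution fits the tangential frequencies of the noise up to $\frac12|\log\varepsilon|\,\kappa(x)$, and no others. The interior of $\omega$ and the boundaries of its holes do not contribute at leading order.*

# 4 The three regimes of Morozov's principle in the plane

## 4.1 Dependence on the prescribed amplitude

We measure the amount by which $\delta$ underestimates the noise by
$$Y(\delta)=\frac{\|r_h\|_\omega^2-\delta^2}{\sigma^2h}.$$

**Theorem 4.1.** *Let $\eta>0$ and let $D\subset\Omega$ be a non-empty open set. W.h.p., the following statements hold simultaneously for all $\delta>0$.*

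*(i) If $-1/\eta\le Y(\delta)\le0$, then $u^\delta$ exists and $\|u^\delta-u\|_V\le\eta$.*

*(ii) If $\eta\le Y(\delta)\le F_\infty-\eta$, then $u^\delta$ exists and, with $t=F^{-1}(Y(\delta))$,*
$$\Big|\frac h2\log\frac1{\varepsilon(\delta)}-t\Big|\le\eta,\qquad \Big|h\log\big(1+\|u^\delta-u\|_{L^2(D)}\big)-t\sup_DU\Big|\le\eta.$$

*(iii) If $Y(\delta)\ge F_\infty+\eta$, then no $v\in V$ satisfies $\|Av-g^h\|_H\le\delta$.*

*Proof.* By (4), $\|g_\perp^h\|_H^2-\delta^2=\sigma^2hY(\delta)-Q_0(r_h)$. By Proposition 3.1, w.h.p. this quantity is positive in case (iii) and negative in cases (i) and (ii). This proves (iii). Statement (i) follows from Lemmas 2.1 and 2.2 with $v=0$. In case (ii), (7) gives $\delta<\|r_h\|_\omega<\|g^h\|_H$ w.h.p., so $u^\delta$ exists.

By compactness, it suffices to prove the estimates in (ii) for $Y(\delta)$ in a neighbourhood of a given $Y_0=F(t_0)\in(0,F_\infty)$. Let $0<t_1<t_0<t_2$ be close to $t_0$, and take a compact neighbourhood of $Y_0$ in $(F(t_1),F(t_2))$. By Theorem 3.1, w.h.p. $F_h(t_1)<Y(\delta)<F_h(t_2)$ for all such $\delta$. The monotonicity of the residual gives
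$$e^{-2t_2/h}<\varepsilon(\delta)<e^{-2t_1/h},$$
which is the first estimate.

Let $v=u^\delta-u=w+\lambda$ and $S=\sup_DU$. The normal equation implies $\|Au^\delta\|_H^2+\varepsilon(\delta)\|u^\delta\|_V^2\le\|g^h\|_H^2$. Hence, w.h.p.,
$$N_{h,t_2}(v)\le C. \tag{16}$$
In particular $\|v\|_V\le Ce^{t_2/h}$, which is the required upper bound if $S=1$.

If $S<1$, let $S<S'<\theta<1$. Lemma 3.1(a) bounds $|\nabla w|$ by $Ch^{-2}e^{t_2S'/(\theta h)}$ on the open set $\{U<S'\}$, which contains the compact set $\overline D$. By the maximum principle, each component of this open set meets $\omega$. Integrating along paths of bounded length and using (1), we obtain
$$\|v\|_{L^2(D)}\le Ch^{-2}e^{t_2S'/(\theta h)}.$$
The upper bound follows, since $t_2S'/\theta$ can be taken arbitrarily close to $t_0S$.

For the lower bound we may assume $S>0$. Let $0<t_*<t_0S$ and let $G$ be given by Lemma 3.1(b). As $\gamma$ is strictly increasing in $b$, we have $\int_\Gamma\gamma(x,t_0\kappa-\partial_\nu G)\,dl<Y_0$. We can therefore choose $t_3>t_0$, $\theta<1$ close to $1$, and $Y_1$, such that
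$$\int_\Gamma\gamma\big(x,t_3\kappa/\theta-\partial_\nu G\big)\,dl<Y_1<Y_0.$$
We take $t_1,t_2$ above so that $F(t_1)>Y_1$ and $t_2<t_3$. Let $N_h=N_{h,t_3}+e^{-2t_*/h}\|\cdot\|^2_{L^2(D)}$. By (3) and the definition of $Q_{N_h}$,
$$\sigma^2hY(\delta)=J_h(v)\le Q_{N_h}(r_h)+e^{-2t_3/h}\|v\|_V^2+e^{-2t_*/h}\|v\|_{L^2(D)}^2.$$
W.h.p., the first term on the right is at most $\sigma^2hY_1$ by Proposition 3.1, and the second one is exponentially small by (16). Since $Y(\delta)>F(t_1)>Y_1$, we get $\|v\|_{L^2(D)}\ge c\sqrt h\,e^{t_*/h}$. As $t_*$ is arbitrarily close to $t_0S$, the proof is complete. □

**Remark 4.1.** *The normalization used in [4] is $Y(\delta)=0$. By (i), the Morozov solution then converges, although the amplitude of the noise does not tend to zero. However, $\|g_\perp^h\|_H^2/\delta^2=1-hF_\infty/|\omega|+o(h)$ in probability, so a relative error of order $h$ on $\delta$ is enough to cross all three regimes. The a priori constraints introduced in [4, section 2.2] cannot cure (ii) or (iii), since they only shrink the set on which $\|v\|_V$ is minimized.*

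## 4.2 The root mean square amplitude

**Theorem 4.2.** *Let $\delta=\delta_0$. For all $\eta>0$ and $0<t<\infty$, as $h\to0$,*
$$\mathbb P\big(\|u^{\delta_0}-u\|_V\le\eta\big)\to\frac12,\qquad \mathbb P\big(\varepsilon(\delta_0)\ge e^{-2t/h}\big)\to\Phi\Big(\frac{F(t)}{\alpha|\omega|^{1/2}}\Big),$$
*and the probability that the Morozov solution does not exist tends to*
$$p(\omega)=\Phi\Big(-\frac{F_\infty}{\alpha|\omega|^{1/2}}\Big)\in\Big(0,\frac12\Big). \tag{17}$$

*Proof.* By (5), $Y(\delta_0)$ converges in law to $\alpha|\omega|^{1/2}Z$, which has no atom. The first and third limits follow from Theorem 4.1 with $D=\Omega$, by letting the tolerance in that theorem tend to zero. By (7), $\delta_0<\|g^h\|_H$ w.h.p. On this event, $\varepsilon(\delta_0)$ exists and is at least $e^{-2t/h}$ if and only if $Y(\delta_0)\le F_h(t)$. Theorem 3.1 gives the second limit. □

The remaining probability $1/2-p(\omega)$ is that of regime (ii), in which the exponent of the blow-up is distributed as $F^{-1}(\alpha|\omega|^{1/2}Z)$ in the limit. We now make (17) more explicit. Let
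$$I=\iint\frac{\varphi(x)\varphi(x')}{|x-x'|}\,dx\,dx'.$$

**Corollary 4.1.** *In model (N2), and in model (N1) when $\Gamma$ is a union of circles,*
$$p(\omega)=\Phi\Big(-\frac{2I}{\pi^2\alpha}\,\frac{|\Gamma|}{|\omega|^{1/2}}\Big).$$
*In model (N2), $p(\omega)\le\Phi\big(-4I/(\pi^{3/2}\alpha)\big)$, with equality if and only if $\omega$ is a disk.*

*Proof.* In both situations, $|\xi\cdot\tau|$ can be replaced in the expression of $F_\infty$ by its angular mean $2|\xi|/\pi$. The Fourier transform of $1/|x|$ is $2\pi/|\xi|$, so that $\int|\hat\varphi|^2|\xi|^{-1}d\xi=2\pi I$. Hence $F_\infty=2I|\Gamma|/\pi^2$. The isoperimetric inequality gives $|\Gamma|^2\ge4\pi|K|\ge4\pi|\omega|$, with equality throughout exactly when $\omega$ is a disk. □

**Remark 4.2.** *For Gaussian pixel noise, $\alpha=\sqrt2$ and $I=4\log(1+\sqrt2)-\frac43(\sqrt2-1)$. If $\omega$ consists of $n$ equal disjoint disks, then $p(\omega)\approx\Phi(-1.510\sqrt n)$. This is about $6.5\%$ for one disk and $0.04\%$ for five, to be compared with domains 1 and 3 in [4, section 5].*

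**Remark 4.3.** *The size of the safety factor needed to remove the bad regimes is also determined. Let $\delta^2=\delta_0^2(1+a_h)$ with deterministic $a_h\to0$. If $a_h/h\to a\in[-\infty,\infty)$, the proof of Theorem 4.2 shows that the probability of convergence tends to $\Phi(a|\omega|^{1/2}/\alpha)<1$. If $a_h/h\to+\infty$, Lemma 2.2 applies w.h.p. with $v=0$. Thus $u^\delta\to u$ in probability if and only if $a_h/h\to+\infty$.*

# 5 Two other data assimilation problems

## 5.1 The Laplace equation in higher dimensions

For $d\ge3$, the boundary layer is large enough to guarantee existence. Stability is then decided by the amount of noise that the component $\lambda$ can absorb, and this produces a second critical dimension. Let
$$c_\varphi=(2\pi)^{-d}\int\frac{|\hat\varphi(\xi)|^2}{|\xi|^2}d\xi=\sup_{\chi\in C_c^\infty(\mathbb R^d)}\int\big(2\varphi\chi-|\nabla\chi|^2\big),$$
and set
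$$\pi_3=\frac12,\qquad \pi_4=\Phi\Big(\frac{c_\varphi|\omega|^{1/2}}\alpha\Big),\qquad \pi_d=1\quad\text{for }d\ge5.$$

**Theorem 5.1.** *Let $d\ge3$. In both noise models, $u^{\delta_0}$ exists w.h.p. For all $\eta>0$ and $0<\vartheta<d/(2d-2)$,*
$$\mathbb P\big(\|u^{\delta_0}-u\|_V\le\eta\big)\to\pi_d,\qquad \mathbb P\big(\|u^{\delta_0}-u\|_V\ge\exp(h^{-\vartheta})\big)\to1-\pi_d.$$

*Proof.* We begin with existence, arguing as in [4, Lemma 4.2]. If $(\mu,f)\perp\operatorname{Range}A$, the extension of $\mu$ by zero satisfies $\Delta\mu=1_\omega f$ in $\mathbb R^d$, and it vanishes outside $K$ by analytic continuation. It follows that $(0,W|_\omega)\in\overline{\operatorname{Range}A}$ whenever $W$ is harmonic near $K$.

Consider the points $hy=x-hs\nu(x)$ with $x\in\Gamma$ and $2R\le s\le2R+3\sqrt d$. The corresponding $y$ form a set of $m$-measure at least $ch^{1-d}$. For such a point, let $x^+=x+h\nu(x)$ and
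$$W(x')=h^{d/2-1}\,\frac{\nu(x)\cdot(x^+-x')}{|x^+-x'|^d}.$$
Since $\operatorname{dist}(x^+,K)=h$ and $d\ge3$, we have $\|W\|_\omega\le C$. Since $\varphi\ge0$, we have $(\psi_{h,y},W)_\omega\ge c$. Thus $Q_0(\psi_{h,y})\ge c$, and (6) gives $Q_0(r_h)\ge ch$ w.h.p. As $h^{d/2}=o(h)$, condition (2) follows from (4), (5) and (7).

Next, let
$$Q^\flat(f)=\sup_{\lambda\in H_0^1(\Omega)}\big(2(f,\lambda)_\omega-\|A\lambda\|_H^2\big).$$
This is the squared norm of the projection of $(0,f)$ on the closed space $A(H_0^1(\Omega))$. Sobolev's inequality gives $Q^\flat(\psi_{h,y})\le Ch^2$. The substitution $\lambda=h^{2-d/2}\chi(\cdot/h-y)$ shows that $h^{-2}Q^\flat(\psi_{h,y})\to c_\varphi$, uniformly for $hy$ in compact subsets of $\omega$. By (6), $Q^\flat(r_h)/(\sigma^2h^2)\to c_\varphi|\omega|$ in probability. In view of (5), the variable
$$Y_h=\frac{\|r_h\|_\omega^2-\delta_0^2-Q^\flat(r_h)}{\sigma^2h^{d/2}}$$
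converges in law to $\alpha|\omega|^{1/2}Z$ if $d=3$, to $\alpha|\omega|^{1/2}Z-c_\varphi|\omega|$ if $d=4$, and to $-\infty$ if $d\ge5$. Hence $\mathbb P(Y_h\le0)\to\pi_d$.

The maximizer $\lambda$ defining $Q^\flat(r_h)$ satisfies $J_h(\lambda)=\|A\lambda\|_H^2=Q^\flat(r_h)$, so it tends to zero in $V$ in probability. By Lemma 2.2, w.h.p. the inequality $Y_h\le0$ implies $\|u^{\delta_0}-u\|_V\le\eta$.

It remains to show that, for each $a>0$, w.h.p. the inequality $Y_h\ge a$ implies blow-up. Partition $\omega$ into finitely many measurable pieces, each contained in a ball whose fourfold dilate lies in $\Omega$. Let $\mathcal P_n$ be the space of functions which coincide on each piece with a harmonic polynomial of degree at most $n$. Its dimension is $O(n^{d-1})$. Expanding the harmonic part of $v$ in spherical harmonics, we find
$$\operatorname{dist}(Av,\mathcal X_n)\le C4^{-n}\|v\|_V,\qquad \mathcal X_n:=A(H_0^1(\Omega))+\{0\}\times\mathcal P_n.$$
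The squared norm of the projection of $(0,f)$ on $\mathcal X_n$ is $Q^\flat(f)+Q'(f)$, where $Q'$ has rank $O(n^{d-1})$. For $n=\lceil h^{-\vartheta}\rceil$, (6) gives $\mathbb EQ'(r_h)=o(h^{d/2})$. Therefore, w.h.p., $Y_h\ge a$ implies
$$\operatorname{dist}(e_h,\mathcal X_n)^2=\delta_0^2+\sigma^2h^{d/2}Y_h-Q'(r_h)\ge\delta_0^2+ch^{d/2}.$$
The function $v=u^{\delta_0}-u$ satisfies $\|Av-e_h\|_H=\delta_0$. By the triangle inequality, $\|v\|_V\ge c\,4^nh^{d/2}\ge\exp(h^{-\vartheta})$ for small $h$. □

## 5.2 The heat equation

Following [4, section 4.3], let $V=L^2(0,T;H^1(\Omega))$, let $M=H_0^1(\Omega\times(0,T))$ with the Dirichlet norm, and let $O=L^2(\omega\times(0,T))$. The injective operator $A:V\to H=M\times O$ is given by $Av=(Bv,v|_{\omega\times(0,T)})$, where
$$(Bv,\mu)_M=\int_0^T\!\!\int_\Omega(-v\,\partial_t\mu+\nabla v\cdot\nabla\mu)\,dx\,dt.$$
The exact solution is a function $u\in V\setminus\{0\}$ with $Bu=0$. We take the noise (N1) on space-time cubes of side $h$, so that $\delta_0=\sigma(T|\omega|)^{1/2}$.

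**Theorem 5.2.** *For the heat equation in any space dimension $d\ge1$, $u^{\delta_0}$ exists w.h.p. and converges to $u$ in $V$ in probability.*

*Proof.* Formulas (5) and (6) hold with $d+1$ in place of $d$, and Lemma 2.2 is unchanged. The compactness argument of Lemma 2.1, applied at each time, gives $\mathbb E\|r_h\|_*^2\to0$.

Let $\chi_0\in C_c^\infty((0,1)^{d+1})$ be non-negative and nonzero, and put $\chi(x,t)=\chi_0(x,t)-\chi_0(x,t-1)$. Then $\chi$ is the time derivative of a test function on $(0,1)^d\times(0,2)$. Group the cells into boxes of spatial side $\ell=h\lceil h^{-1/2}\rceil$ and duration $2h$. On each box contained in $\omega\times(0,T)$, place a rescaled copy $\chi_j$ of $\chi$, normalized in $O$. The number of these boxes is of order $h^{-1-d/2}$.

Let $\Pi$ be the orthogonal projector on the span of the $\chi_j$. The Cauchy–Schwarz inequality over the cells of each time layer gives $\mathbb E(r_h,\chi_j)_O^2\ge ch^{d+1}$. By (6),
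$$ch^{d/2}\le\|\Pi r_h\|_O^2\le Ch^{d/2}\quad\text{w.h.p.}$$
Every $v\in\operatorname{Range}\Pi$, extended by zero, satisfies $\|v\|_V\le Ch^{-1/2}\|v\|_O$. Moreover $\Delta v=\partial_t\zeta$, where $\zeta$ is compactly supported and $\|\zeta\|_{L^2}\le Ch\ell^{-2}\|v\|_O\le C\|v\|_O$. Since $(Bv,\mu)_M=\int(\zeta-v)\partial_t\mu$, it follows that $\|Av\|_H\le C\|v\|_O$.

For $v=h^{1/3}\Pi r_h$ we obtain, w.h.p.,
$$J_h(v)\ge(2h^{1/3}-Ch^{2/3})\|\Pi r_h\|_O^2\ge ch^{d/2+1/3},\qquad \|v\|_V^2\le Ch^{d/2-1/3}.$$
By (5), $\|r_h\|_O^2-\delta_0^2$ is of order $h^{d/2+1/2}$ in probability, hence smaller than $J_h(v)$ w.h.p. By (3), this implies $\|g_\perp^h\|_H<\delta_0$, and Lemma 2.2 completes the proof. □

# Appendix: on lattice points near a curve

Let $d=2$. For $hy$ in a fixed tubular neighbourhood of $\Gamma$, write $hy=x_y+hs_y\nu(x_y)$ with $x_y\in\Gamma$. Let $m_h$ be the image of the measure $h\,m$ under the map $y\mapsto(x_y,s_y)$.

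**Lemma A.1.** *In model (N2), and in model (N1) under assumption (8), every $f\in C_c(\Gamma\times\mathbb R)$ satisfies*
$$\int f\,dm_h\to\int_\Gamma\int_{\mathbb R}f(x,s)\,ds\,dl(x).$$

*Proof.* For the Lebesgue measure, $dm_h=(1+O(h|s|))\,ds\,dl$, and the result is clear.

For the counting measure, the $m_h$ are uniformly bounded on compact sets. It is thus enough to take $f=a(x)\chi(s)$, with $a$ continuous and $\chi\in C_c^\infty(\mathbb R)$. Choose $\chi_1\in C_c^\infty(\mathbb R)$ of integral $1$. For $L\ge1$, $y\in\mathbb R^2$ and $x\in\Gamma$, set
$$\Theta_L(y,x)=\frac1L\sum_{j\in\mathbb Z^2}\chi_1\Big(\frac{(j-y)\cdot\tau(x)}L\Big)\,\chi\big((j-y)\cdot\nu(x)\big).$$
For fixed $L$, only $O(1/h)$ indices $j$ contribute to $\int_\Gamma a(x)\Theta_L(x/h,x)\,dl$, each on an arc of length $O(h)$ around $x_j$. If $h\varsigma$ is the signed arc length from $x_j$ to $x$, then on this arc
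$$(j-x/h)\cdot\tau(x)=-\varsigma+O(h),\qquad (j-x/h)\cdot\nu(x)=s_j+O(h).$$
The contribution of $j$ is therefore $h\,(a(x_j)\chi(s_j)+o(1))$, uniformly in $j$, and
$$\int f\,dm_h=\int_\Gamma a(x)\Theta_L(x/h,x)\,dl+o(1).$$
By Poisson's summation formula,
$$\sup_y\Big|\Theta_L(y,x)-\int_{\mathbb R}\chi\Big|\le\sum_{n\in\mathbb Z^2\setminus\{0\}}\big|\hat\chi_1(2\pi L\,n\cdot\tau(x))\big|\,\big|\hat\chi(2\pi\,n\cdot\nu(x))\big|.$$
The terms of this series are bounded by $C|n|^{-3}$, uniformly in $x$ and $L\ge1$. By (8), for almost every $x$ they all tend to zero as $L\to\infty$. We conclude by dominated convergence, letting first $h\to0$ and then $L\to\infty$. □
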